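# Optimal Risk Bounds for Fine-tuning with Linear Teachers at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of fine-tuning depends on the source task, the target task and the covariance of the target data. Shachaf, Brutzkus and Globerson bounded this dependence for linear regression with subgaussian inputs, and noted that matching lower bounds were missing. We determine the best possible bound under their assumptions, for linear regression and for balanced deep linear networks of any depth. Our upper bound requires only a small-ball condition and holds for all depths simultaneously. For every positive definite covariance, pair of nonzero teachers and depth, a mixture of two centered Gaussians attains it, up to constant factors in the risk and the sample size. The constants do not depend on the depth. We also derive an explicit similarity measure, with one term for direction and one for scale. It shows that depth can reduce the worst-case risk by a factor of $L^2$, and can also slow its decay from $n^{-2}$ to $n^{-1}$.

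## 1 Introduction

A fine-tuned model often has many more parameters than target samples. Its test error is therefore decided by which interpolating solution training reaches from the pretrained weights. Shachaf, Brutzkus and Globerson [1] studied this question for linear teachers $\theta_S$ (source) and $\theta_T$ (target), with $n$ noiseless target samples of covariance $\Sigma$. Their main risk bound [1, Theorem 4.2] concerns linear regression with subgaussian inputs. It decays as $n^{-3/2}$ on the top eigenvectors of $\Sigma$ and as $n^{-1/2}$ on the rest. For deep linear networks they characterized the learned model, but bounded its risk only at infinite depth, and only for parallel teachers or isotropic Gaussian inputs.

Sharper results for linear regression have since been obtained under stronger assumptions, such as independent coordinates or concentration of quadratic forms. Here we ask for the best guarantee under the original assumptions, as a function of $\Sigma$, $\theta_S$, $\theta_T$, $n$ and the depth $L$.

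We first answer this question for linear regression. The optimal bound improves the two rates above to at least $n^{-2}$ and $n^{-1}$, and it remains valid for heavy-tailed inputs. It can nevertheless be arbitrarily larger than the risk under Gaussian inputs, so Gaussian risk formulas do not extend to this class.

We then turn to our main result, Theorem 5.2, which gives matching bounds at every depth. The difficulty is that a deep network rescales the source teacher by a factor that depends nonlinearly on the sample and need not concentrate. We avoid estimating this factor. Instead, we compare the null space of the data with a deterministic subspace, in a way that preserves norms and inner products with both teachers exactly. This also yields an explicit measure of task similarity, which identifies cases where depth helps and cases where it hurts.

## 2 Related work

At depth one, the risk of fine-tuning is the bias of minimum-norm interpolation with signal $\theta_T-\theta_S$. Tsigler and Bartlett [2] bound this bias when a tail Gram matrix is well conditioned, and give lower bounds averaged over the signs of the signal. Sharp multiplicative approximations are proved in [3, 4] under concentration assumptions on the features. These results are finer than ours where they apply, but subgaussianity does not imply their hypotheses.

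Under a small-ball condition, the closest result is that of Chinot, Löffler and van de Geer [5], which builds on Mendelson's method [6]. It bounds the noiseless risk by a complexity term times $\|\theta_T-\theta_S\|^2$. We use the same method in Lemma A.1. Up to constants, our depth-one *upper* bound is a routine combination of such estimates with a projection argument familiar from Nyström approximation [7]. Our contribution at depth one is the lower bound for every instance.

For deep linear networks, the end-to-end dynamics are due to [8], and the fine-tuned solution to [9] for two layers and [1] for any depth. We use the time-warped mirror flow viewpoint of [9], extended to deep networks in [10]. Chatterji and Long [11] bound the risk of randomly initialized deep linear networks by comparison with minimum-norm interpolation. Fine-tuning has also been analyzed for linear models in an asymptotic regime [12] and for diagonal networks [13, 14]. We are not aware of earlier matching risk bounds for fine-tuning fully connected linear networks of arbitrary depth.

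## 3 Preliminaries and settings

**Notations.** We write $\hat v=v/\|v\|$ and $\|v\|_A^2=v^\top Av$. The rows of $X\in\mathbb R^{n\times d}$ are i.i.d. copies of $x\sim\mathcal D$, and the labels are $X\theta_T$. The matrix $\Sigma=\mathbb E\,xx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Let $P_{\le m}$ project onto the first $m$ eigenvectors and $P_{>m}$ onto the rest. Let $P_\parallel$ and $P_\perp$ project onto the row space and the null space of $X$. The population risk is $R(\beta)=\|\beta-\theta_T\|_\Sigma^2$. We set $\Delta=\theta_T-\theta_S$ and, for a scale $\kappa>0$,
$$
\mathrm{df}(\kappa)=\sum_i\frac{\lambda_i}{\lambda_i+\kappa},\qquad D=\kappa(\Sigma+\kappa I)^{-1}.
$$
Note that $\|e\|_{D^{-1}}^2=\|e\|^2+\|e\|_\Sigma^2/\kappa$.

As in [1], pretraining learns $\theta_S$ exactly, and fine-tuning minimizes the empirical squared loss from there. Our upper bounds make one distributional assumption.

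**Assumption 3.1 (Small ball).** There is $\gamma\in(0,1]$ such that $\Pr(|\langle x,v\rangle|\ge\gamma\|v\|_\Sigma)\ge\gamma$ for all $v$.

By the Paley–Zygmund inequality, this holds whenever the marginals $\langle x,v\rangle$ have uniformly bounded kurtosis. In particular it holds for the subgaussian inputs of [1], with $\gamma$ depending only on the subgaussian constant.

Our lower bounds use a much smaller class. For $\Sigma\succ0$, a **$\Sigma$-mixture** is a distribution
$$
\tfrac12N(0,\Sigma')+\tfrac12N(0,\Sigma''),\qquad \Sigma',\Sigma''\succ0,\quad \Sigma'+\Sigma''=2\Sigma .
$$
It is centered, has a density and has covariance $\Sigma$. It satisfies $\mathbb E\exp\langle x,v\rangle\le\exp\|v\|_\Sigma^2$, so it is subgaussian with an absolute constant. Its marginals have kurtosis at most $6$, which gives Assumption 3.1 with $\gamma=1/7$.

All theorems refer to the following two regimes:

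- **(U)** Assumption 3.1 holds, $\delta\ge1$, and $n\ge200\gamma^{-4}(\mathrm{df}(\kappa)+\delta)$.
- **(L)** $\Sigma\succ0$ and $10\le n\le\mathrm{df}(\kappa)/17$.

## 4 Analyzing the optimal risk in linear regression

In this section the model is a single weight vector. Gradient descent with a small enough step size converges to $\beta_1=P_\perp\theta_S+P_\parallel\theta_T$, whose risk is $\|P_\perp\Delta\|_\Sigma^2$ [1, Theorem 4.1].

### 4.1 Results

**Theorem 4.1.** *Fix $\Sigma,\theta_S,\theta_T$ and $\kappa>0$, and let*
$$
B(\kappa)=\min\{\kappa,\lambda_1\}\,\|\Delta\|_D^2=\min\{\kappa,\lambda_1\}\sum_i\frac{\kappa}{\lambda_i+\kappa}\langle\Delta,v_i\rangle^2 .
$$
*(a) Under (U), $R(\beta_1)\le B(\kappa)$ with probability at least $1-e^{-\delta}$.*

*(b) Under (L), there is a $\Sigma$-mixture for which $R(\beta_1)\ge B(\kappa)/9$ with probability at least $1-e^{-n/4}$.*

The lower bound uses the fact that rescaling a sample does not change the interpolator. A mixture component with tiny variance barely affects $\Sigma$, but its samples still impose exact constraints. Three constraints suffice to steer the error in a prescribed direction. The proof is in Appendix A.

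For comparison, Theorem 4.2 of [1] gives
$$
R(\beta_1)\le\frac{2g^3}{\lambda_m^2}\|P_{\le m}\Delta\|^2+2g\|P_{>m}\Delta\|^2,\qquad g\asymp\lambda_1\max\Big\{\sqrt\varrho,\ \varrho,\ \sqrt{\tfrac\delta n},\ \tfrac\delta n\Big\},\tag{1}
$$
where $\varrho=\operatorname{tr}\Sigma/(n\lambda_1)$. Since $\mathrm{df}(\kappa)\le\operatorname{tr}\Sigma/\kappa$, we may take $\kappa=400\gamma^{-4}\lambda_1\varrho$ whenever $\delta\le\gamma^4n/400$. This gives
$$
R(\beta_1)\le\frac{\kappa^2}{\lambda_m}\|P_{\le m}\Delta\|^2+\kappa\|P_{>m}\Delta\|^2 .\tag{2}
$$
For $\varrho\le1$, each term of (2) is $O(\sqrt\varrho)$ times the corresponding term of (1). If $\varrho>1$ or $\delta>\gamma^4n/400$, then (1) is at least a constant times the trivial bound $\lambda_1\|\Delta\|^2$.

Spectral decay gives further gains. For $\lambda_i=i^{-a}$ with $a>1$ we may take $\kappa\asymp n^{-a}$, and the two rates become $n^{-2a}$ and $n^{-a}$.

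### 4.2 An example

Let $n\ge10$, $d>34n$ and
$$
\Sigma=\operatorname{diag}\big(1,\tfrac1{d-1},\dots,\tfrac1{d-1}\big).\tag{3}
$$
For $\Delta=v_2$, the pretrained model has risk $1/(d-1)$. With Gaussian inputs and $d\gg n$, the fine-tuned model still has risk $O(1/d)$ [2]. However, (L) holds with $\kappa=1/(34n)$, so under some $\Sigma$-mixture its risk is at least $1/(612n)$ with high probability. Thus fine-tuning on noiseless subgaussian data can multiply the risk by order $d/n$.

## 5 Analyzing the optimal risk in deep linear networks

We now consider $\beta=W_1\cdots W_L$, trained by gradient flow. The pretrained weights satisfy $\beta(0)=\theta_S$ and are balanced, meaning that $W_j^\top W_j=W_{j+1}W_{j+1}^\top$. As in [1], this follows from balancedness before pretraining. Throughout, neither teacher is the zero function: $\Sigma\theta_S\ne0$ and $\Sigma\theta_T\ne0$.

For $L\in\{1,2,\dots,\infty\}$ put
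$$
\varepsilon=1/L,\qquad u=\hat\theta_T,\qquad w=\big(\|\theta_S\|/\|\theta_T\|\big)^{\varepsilon}\,\hat\theta_S .
$$
For $0\preceq A\preceq I$ with $Au\ne u$ and $Aw\ne w$, let $r(A)$ be the positive solution of
$$
r^{-2\varepsilon}\|w\|_A^2+r^{-2}\|u\|_{I-A}^2=1.\tag{4}
$$
The left side decreases strictly from $\infty$ to a limit below $1$. Hence the solution is unique and is continuous in the coefficients. When $X\theta_S$ and $X\theta_T$ are nonzero, define
$$
\beta_L=\|\theta_T\|\big(r(P_\perp)^{1-\varepsilon}P_\perp w+P_\parallel u\big).\tag{5}
$$
This is the model of [1, Theorem 5.2], including its limit $L=\infty$. That theorem assumes that the training loss tends to zero, which is typically automatic.

**Proposition 5.1.** *Let $L<\infty$ and $X\theta_S,X\theta_T\ne0$. If the training loss tends to zero, then $\beta(t)\to\beta_L$. If $P_\perp\theta_S\ne0$, the loss tends to zero exponentially fast.*

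The conditions on $X$ hold almost surely when $n<d$ and $\mathcal D$ has a density.

To state the main result, let $q(e)=(\|u+e\|^2+\|e\|_\Sigma^2/\kappa)^{1/2}$ and define the deterministic objects
$$
\mathcal K=\Big\{e\in\mathbb R^d:\ \langle u,e\rangle+\|e\|_{D^{-1}}^2\le q(e)^{1-\varepsilon}\langle w,e\rangle\Big\},\qquad
\mathcal B_L(\kappa)=\|\theta_T\|^2\max_{e\in\mathcal K}\|e\|_\Sigma^2 .
$$
The set $\mathcal K$ is compact and contains $0$. For $L=1$ it is an ellipsoid.

**Theorem 5.2.** *Fix $\Sigma,\theta_S,\theta_T$ and $\kappa>0$.*

*(a) Under (U), with probability at least $1-e^{-\delta}$, simultaneously for all $L\in\{1,2,\dots,\infty\}$, the model $\beta_L$ is well defined and*
$$R(\beta_L)\le2\,\mathcal B_L(\kappa).$$

*(b) Under (L), for each $L\in\{1,2,\dots,\infty\}$ there is a $\Sigma$-mixture for which, with probability at least $1-e^{-n/4}$,*
$$R(\beta_L)\ge\mathcal B_L(\kappa)/10.$$

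For (a), we express the normalized error as an affine combination of two points of $\mathcal K$. For (b), we steer the error towards a maximizer over $\mathcal K$. All proofs for this section are in Appendix B.

The bounds match in the following sense. Let $\Sigma\succ0$, $\gamma\le1/7$ and $c=\gamma^4/400$, and let $\kappa_j$ solve $\mathrm{df}(\kappa_j)=j$. For $1/c\le n<d/17$, consider the worst median risk over distributions that have second moment $\Sigma$ and satisfy Assumption 3.1. It lies between $\mathcal B_L(\kappa_{17n})/10$ and $2\mathcal B_L(\kappa_{cn})$. Here the covariance, the teachers and the depth are all fixed.

The next result replaces the maximization by a formula. With $r=r(D)$ and $\tau=\|u\|_{I-D}$, define
$$
\omega^2=\|r^{-\varepsilon}w-u\|_D^2+\tau^2(1-1/r)^2,\qquad
\chi=\begin{cases}(1-r)(1-r^{\varepsilon}),&r\le1,\\ \varepsilon(r-1)^2,&r\ge1,\end{cases}
$$
and let $M_L(\kappa)=\|\theta_T\|^2(\omega^2+\chi)$.

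**Theorem 5.3.** *On the event of Theorem 5.2(a), for all $L$,*
$$R(\beta_L)\le6\,\kappa\,M_L(\kappa).$$
*Conversely, $\mathcal B_L(\kappa)\ge c_0\min\{\kappa,\lambda_1\}M_L(\kappa)$ for an absolute constant $c_0>0$.*

Together with Theorem 5.2(b), this shows that $\kappa M_L(\kappa)$ is optimal in the same sense whenever $\kappa\le\lambda_1$. Up to constants, this is the range $n\gtrsim\operatorname{tr}\Sigma/\lambda_1$ in which (1) is nontrivial. The term $\omega$ measures the mismatch in direction that remains at scale $\kappa$. The term $\chi$ measures the remaining mismatch in norm, and vanishes at infinite depth.

### 5.1 When does depth help, and when does it hurt?

**Corollary 5.4.** *The following hold, with absolute implied constants.*

*(i) For every covariance,*
$$
M_\infty(\kappa)=\|\theta_T\|^2\Big(\|\hat\theta_T-\hat\theta_S\|_D^2+\big(\|\hat\theta_T\|_{I-D}-\|\hat\theta_S\|_{I-D}\big)^2\Big)\le\|\theta_T\|^2\|\hat\theta_T-\hat\theta_S\|^2 .
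$$

*(ii) If $\theta_S=\alpha\theta_T$ with $\alpha\in[1/2,2]$, and $L<\infty$, then*
$$M_L(\kappa)\asymp\frac{\|\Delta\|_D^2}{L+L^2\tau^2}.$$

*(iii) Let $\Sigma$ be as in (3), $\theta_S=v_2$, $\theta_T=v_1+v_2$ and $1/(d-1)\le\kappa\le1$. Then $B(\kappa)\asymp\kappa^2$, while $\kappa M_L(\kappa)\asymp\kappa$ for every $L\ge2$.*

Part (i) extends to every covariance the dependence on normalized teachers that [1] found for isotropic Gaussian inputs. Part (ii) is a finite-depth version of their zero-risk result for parallel teachers. The gain over linear regression is of order $L$ when the target lies in low-variance directions ($\tau^2\le1/L$), and of order $L^2$ when $\tau\asymp1$.

Part (iii) shows the cost of rescaling. The teachers agree on the low-variance direction $v_2$, but their norms differ, so a deep network rescales a coordinate that was already correct. For large $n$ and $d>34n$, the worst-case risk is $\Theta(n^{-2})$ with one layer and $\Theta(n^{-1})$ with two or more.

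## 6 Discussion

We have characterized the best risk guarantee for fine-tuning with linear teachers, at every depth. Since Gaussian mixtures attain the small-ball bound, assuming light tails does not improve this guarantee beyond constants.

The analysis keeps the noiseless labels, perfect pretraining and balanced weights of [1]. The lower bounds concern the model selected by gradient training, and a particular input distribution may be much easier than the worst one. For $\kappa>\lambda_1$, Theorem 5.2 remains sharp, but we do not claim that the explicit bound of Theorem 5.3 does. Unbalanced weights and nonlinear networks are natural next cases.

## References

[1] G. Shachaf, A. Brutzkus, A. Globerson. A theoretical analysis of fine-tuning with linear teachers. NeurIPS, 2021. arXiv:2107.01641.

[2] A. Tsigler, P. L. Bartlett. Benign overfitting in ridge regression. arXiv:2009.14286.

[3] C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.

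[4] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[5] G. Chinot, M. Löffler, S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. arXiv:2012.00807.

[6] S. Mendelson. Learning without concentration. Journal of the ACM, 2015.

[7] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.

[8] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[9] S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. arXiv:2102.09769.

[10] D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS, 2024.

[11] N. S. Chatterji, P. M. Long. Deep linear networks can benignly overfit when shallow ones do. arXiv:2209.09315.

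[12] R. Ghane, D. Akhtiamov, B. Hassibi. Universality in transfer learning for linear models. arXiv:2410.02164.

[13] N. Anguita et al. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062.

[14] A. Declèves, E. Boursier, N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.

[15] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics, 1985.

[16] S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.

## A Proofs for linear regression

This appendix proves three lemmas about the null space of the data, which serve all depths, and then deduces Theorem 4.1. We use symmetrization, contraction, bounded differences, Gaussian concentration and the Gaussian Poincaré inequality in their standard forms [16]. Let $F=\operatorname{span}(\theta_S,\theta_T)$ and $V=F+DF$, so that $\dim V\le4$.

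### A.1 The null space under the small-ball condition

**Lemma A.1.** *Under (U), the following event $\mathcal E$ has probability at least $1-e^{-\delta}$: every $e\in\ker X$ satisfies*
$$2\|e\|_\Sigma^2\le\min_{v\in V}\|e-v\|_{\Sigma+\kappa I}^2 .$$

*Proof.* Let $T$ be the set of vectors $e=v+h$ with $\|e\|_\Sigma=1$, $v\in V$ and $\|h\|_{\Sigma+\kappa I}\le\sqrt2$. By homogeneity it suffices to show that $T\cap\ker X=\emptyset$. In such a decomposition, $\|v\|_\Sigma\le1+\sqrt2$.

Let $\zeta=\frac1n\sum_is_ix_i$, where the $s_i$ are independent uniform signs. Since $\mathbb E\zeta\zeta^\top=\Sigma/n$, Cauchy–Schwarz gives
$$
\mathbb E\sup_{e\in T}\langle\zeta,e\rangle\le\sqrt{\frac{2\,\mathrm{df}(\kappa)}n}+(1+\sqrt2)\sqrt{\frac4n}\le6\sqrt{\frac{\mathrm{df}(\kappa)+1}n}.
$$
The function $\varphi(a)=\min\{|a|,\gamma\}$ is 1-Lipschitz, takes values in $[0,1]$ and vanishes at $0$. By symmetrization, contraction and bounded differences, with probability at least $1-e^{-\delta}$,
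$$
\sup_{e\in T}\Big(\mathbb E\varphi(\langle x,e\rangle)-\frac1n\sum_i\varphi(\langle x_i,e\rangle)\Big)\le12\sqrt{\frac{\mathrm{df}(\kappa)+1}n}+\sqrt{\frac\delta{2n}}\le\frac{13\gamma^2}{\sqrt{200}}<\gamma^2 .
$$
Assumption 3.1 gives $\mathbb E\varphi(\langle x,e\rangle)\ge\gamma^2$ on $T$. Hence $Xe\ne0$ for all $e\in T$. ∎

**Lemma A.2.** *On $\mathcal E$, every $e\in\ker X$ has a decomposition $e=e_1+h$ with $e_1^\top D^{-1}h=0$ and $h\perp F$. Moreover,*
$$
\|e\|^2=\|e_1\|_{D^{-1}}^2+y^2\quad\text{for some } y\ge0 \text{ with}\quad \frac{\|e\|_\Sigma^2}\kappa\le\frac12\|h\|_{D^{-1}}^2\le y^2\le\|h\|_{D^{-1}}^2 .
$$

*Proof.* Let $e_1$ be the projection of $e$ onto $V$ in the inner product defined by $D^{-1}=(\Sigma+\kappa I)/\kappa$. For $f\in F$ we have $Df\in V$, so $\langle h,f\rangle=h^\top D^{-1}Df=0$. By Pythagoras,
$$\|e\|^2-\|e_1\|_{D^{-1}}^2=\|h\|_{D^{-1}}^2-\|e\|_\Sigma^2/\kappa.$$
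On $\mathcal E$ we have $\|e\|_\Sigma^2/\kappa\le\frac12\|h\|_{D^{-1}}^2$, and the claims follow. ∎

### A.2 Constructing the mixtures

**Lemma A.3.** *Assume (L) and fix $e_0\ne0$. There are $\Sigma$-mixtures $\mathcal D_\eta$, for small $\eta>0$, and a coupling of their samples such that the following holds on an event of probability greater than $1-e^{-n/4}$. As $\eta\to0$, the matrix $P_\perp$ converges to an orthogonal projection $P$ that fixes no nonzero vector of $F$. Further, there is $\xi\ne0$, orthogonal to $F$, $e_0$ and $\Sigma e_0$, with*
$$
\|\xi\|^2\le\frac{\|e_0\|_\Sigma^2}\kappa,\qquad e_0+\xi\in\operatorname{range}P,\qquad Pf=\frac{\langle f,e_0\rangle}{\|e_0+\xi\|^2}(e_0+\xi)\quad\text{for all }f\in F .
$$

*Proof.* Let $S=F+\operatorname{span}(e_0,\Sigma e_0)$ and $Z=S\cap e_0^\perp$, and put $k=\dim Z\le3$. Write $\Pi_Z$ and $\Pi_{S^\perp}$ for the orthogonal projections onto $Z$ and $S^\perp$. Define
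$$
\Sigma_\eta=\eta(\Pi_Z+\eta^2\Sigma),\qquad \mathcal D_\eta=\tfrac12N(0,2\Sigma-\Sigma_\eta)+\tfrac12N(0,\Sigma_\eta).
$$
This is a $\Sigma$-mixture for small $\eta$. To couple the samples, draw independent $g_i\sim N(0,\Sigma)$, $a_i\sim N(0,\Pi_Z)$ and fair coins. According to its coin, sample $i$ is either the large vector $(2\Sigma-\Sigma_\eta)^{1/2}\Sigma^{-1/2}g_i$ or the small vector $\sqrt\eta\,(a_i+\eta g_i)$.

*The limiting null space.* Condition on the coins and the $a_i$, and suppose that at least three samples are small. Relabel so that samples $1,\dots,k$ are small. Almost surely $a_1,\dots,a_k$ is a basis of $Z$. For every other small sample write $a_i=\sum_{j\le k}c_{ij}a_j$, and for large samples put $c_{ij}=0$.

For each $i>k$, subtract $\sum_jc_{ij}x_j$ from $x_i$. After rescaling, the rows converge as $\eta\to0$ to
$$a_1,\dots,a_k\qquad\text{and}\qquad g_i-\sum_{j\le k}c_{ij}g_j\quad(i>k).$$
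The last $n-k$ rows form a matrix $CG_0$, where $G_0$ has rows $g_i$ and $C$ is a fixed matrix of full row rank. The matrix $G=(CC^\top)^{-1/2}CG_0$ has the same row space, and its rows are i.i.d. $N(0,\Sigma)$.

Since $d>17n$, the matrix $G\Pi_{S^\perp}$ has full row rank almost surely, so the $n$ limiting rows are linearly independent. Therefore $P_\perp$ converges to the projection $P$ onto $Z^\perp\cap\ker G$. Since $n-k\ge7>\dim S$, the matrix $G$ is almost surely injective on $S$. In particular, $P$ fixes no nonzero vector of $F$.

Let $\xi$ be the minimum-norm solution of $G\xi=-Ge_0$ in $S^\perp$. It is nonzero because $Ge_0\ne0$. As $Z^\perp=\mathbb Re_0\oplus S^\perp$, we obtain the orthogonal decomposition
$$
Z^\perp\cap\ker G=\mathbb R(e_0+\xi)\oplus(S^\perp\cap\ker G).
$$
The second summand is orthogonal to $F$, which gives the formula for $Pf$.

*The norm of $\xi$.* Let $\lambda_i'$ be the eigenvalues of the compression of $\Sigma$ to $S^\perp$, and let $A$ be diagonal with $A_{ii}^2=\lambda_i'/(\lambda_i'+\kappa)$. Then $\|A\|\le1$ and $\lambda_i'\ge\kappa A_{ii}^2$. Cauchy interlacing gives $\operatorname{tr}A^2\ge\mathrm{df}(\kappa)-4\ge16n+1$.

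Gordon's min–max inequality [15] implies that, for $\|A\|\le1$, a standard Gaussian matrix $H$ with $j$ columns and a standard Gaussian vector $g$,
$$\mathbb E\min_{\|a\|=1}\|AHa\|\ge\mathbb E\|Ag\|-\sqrt j.$$
The Poincaré inequality gives $\mathbb E\|Ag\|\ge(\operatorname{tr}A^2-1)^{1/2}\ge4\sqrt n$. The minimum is a 1-Lipschitz function of $H$. By Gaussian concentration, each of the bounds
$$
\min_{\|a\|=1}\|\Pi_{S^\perp}G^\top a\|\ge2\sqrt{\kappa n},\qquad\|Ge_0\|\le2\sqrt n\,\|e_0\|_\Sigma
$$
fails with probability at most $e^{-n/2}$. Together they give $\|\xi\|\le\|e_0\|_\Sigma/\sqrt\kappa$.

The total failure probability is at most $2e^{-n/2}+2^{-n}\big(1+n+\binom n2\big)$, which is less than $e^{-n/4}$ for $n\ge10$. ∎

Since $\xi\perp\Sigma e_0$, we also have
$$\|e_0+\xi\|_\Sigma\ge\|e_0\|_\Sigma.\tag{6}$$

### A.3 Proof of Theorem 4.1

(a) Apply Lemma A.2 to $e=P_\perp\Delta$ and put $a=\|e_1\|_{D^{-1}}$. Then
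$$
a^2+y^2=\|e\|^2=\langle\Delta,e\rangle=\langle\Delta,e_1\rangle\le a\|\Delta\|_D .
$$
It follows that $\|e\|\le\|\Delta\|_D$ and $y^2\le\|\Delta\|_D^2/4$. Hence $R(\beta_1)\le\min\{\kappa y^2,\lambda_1\|e\|^2\}\le B(\kappa)$.

(b) We may assume $\Delta\ne0$. Both vectors
$$
e_0=\tfrac12\Big(D\Delta\pm\|\Delta\|_D\,\frac{v_1}{\|v_1\|_{D^{-1}}}\Big)
$$
satisfy $\|e_0\|_{D^{-1}}^2=\langle\Delta,e_0\rangle$. By the parallelogram law, one of them has
$$\|e_0\|_\Sigma^2\ge\frac14\cdot\frac{\kappa\lambda_1}{\kappa+\lambda_1}\|\Delta\|_D^2\ge\frac{B(\kappa)}8.$$
Apply Lemma A.3 to this vector. On its event, $\|e_0+\xi\|^2\le\|e_0\|_{D^{-1}}^2$, so $P\Delta=c(e_0+\xi)$ with $c\ge1$. By (6), the risk converges as $\eta\to0$ to a limit of at least $B(\kappa)/8$. By Fatou's lemma, $\Pr(R(\beta_1)\ge B(\kappa)/9)\ge1-e^{-n/4}$ for sufficiently small $\eta$. ∎

## B Proofs for deep linear networks

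This appendix first describes $\beta_L$ through a convex potential. It then proves Theorem 5.2, and derives Theorem 5.3 from a geometric lemma.

Scaling both teachers by a common positive factor scales $\beta_L$ by that factor, and scales $R$, $\mathcal B_L$ and $M_L$ by its square. The gradient flow trajectory scales in the same way, up to a linear change of time. We therefore assume $\theta_T=u$. In any Euclidean space, let
$$
\psi(z)=\frac{\|z\|^{1+\varepsilon}}{1+\varepsilon},\qquad\nabla\psi(z)=\|z\|^\varepsilon\hat z,\qquad\nabla^2\psi(z)=\|z\|^{\varepsilon-1}\big(I-(1-\varepsilon)\hat z\hat z^\top\big),
$$
where the derivatives are taken at $z\ne0$. The function $\psi$ is convex, and $w=\nabla\psi(\theta_S)$.

For an orthogonal projection $\Pi$ that fixes neither $u$ nor $w$, let
$$b(\Pi)=r(\Pi)^{1-\varepsilon}\Pi w+(I-\Pi)u.$$
This is continuous in $\Pi$, and $\beta_L=b(P_\perp)$. Equation (4) gives
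$$
\|b(\Pi)\|=r(\Pi),\qquad b(\Pi)-u=\Pi\big(r(\Pi)^{1-\varepsilon}w-u\big),\qquad\Pi\nabla\psi(b(\Pi))=\Pi w.\tag{7}
$$

### B.1 Proof of Proposition 5.1: Convergence of fine-tuning

The case $L=1$ is standard, so let $L\ge2$ and write $\mathcal L(\beta)=\frac1n\|X(\beta-u)\|^2$. Gradient flow of a smooth nonnegative function exists for all time. By [8, Theorem 1], the weights remain balanced and
$$
\dot\beta=-\|\beta\|^{2-2\varepsilon}\big(I+(L-1)\hat\beta\hat\beta^\top\big)\nabla\mathcal L(\beta).
$$
Balanced weights with zero product are all zero, and this point is an equilibrium. Hence $\beta(t)\ne0$ for all $t$.

Multiplying by $\nabla^2\psi(\beta)$ gives $\frac d{dt}\nabla\psi(\beta)=-\|\beta\|^{1-\varepsilon}\nabla\mathcal L(\beta)$, which lies in the row space of $X$. Therefore
$$P_\perp\beta(t)=\|\beta(t)\|^{1-\varepsilon}P_\perp w.$$
It follows that $\|\beta(t)\|$ solves $r^{-2\varepsilon}\|P_\perp w\|^2+r^{-2}\|P_\parallel\beta(t)\|^2=1$. If the loss tends to zero, then $P_\parallel\beta(t)\to P_\parallel u$. Thus $\|\beta(t)\|\to r(P_\perp)$ and $\beta(t)\to\beta_L$.

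The same identity gives $\|\beta(t)\|\ge\|P_\perp w\|^L$. If $\mu$ is the smallest positive eigenvalue of $X^\top X/n$, then $\|\nabla\mathcal L\|^2\ge4\mu\mathcal L$. Hence $\dot{\mathcal L}\le-4\mu\|P_\perp w\|^{2L-2}\mathcal L$, which gives exponential decay when $P_\perp\theta_S\ne0$. ∎

### B.2 Proof of Theorem 5.2: Matching bounds at every depth

Identify $v\in\mathbb R^d$ with $(v,0,0)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and define
$$\Lambda e=(e,\ \kappa^{-1/2}\Sigma^{1/2}e,\ 0).$$
Then $\|\Lambda e\|=\|e\|_{D^{-1}}$, $\langle v,\Lambda e\rangle=\langle v,e\rangle$ and $q(e)=\|u+\Lambda e\|$. Also $q(e)>0$, because $\Sigma u\ne0$. In this notation,
$$
\mathcal K=\{e:\ \langle\nabla\psi(u+\Lambda e)-w,\ \Lambda e\rangle\le0\}.\tag{8}
$$
By convexity of $\psi$, if $e\in\mathcal K$ then $ce\in\mathcal K$ for all $c\in[0,1]$.

On $\mathcal K$, the number $q=q(e)$ satisfies $q^{1+\varepsilon}-q^\varepsilon\le\|w\|_D(q+1)$. This bounds $q$ when $\varepsilon>0$. It also does so when $\varepsilon=0$, since then $\|w\|_D<1$. Hence $\mathcal K$ is compact.

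**Upper bound.** We work on $\mathcal E$, which does not depend on $L$. Both teachers lie in $V$ and have positive $\Sigma$-norm. So neither lies in $\ker X$, and $\beta_L$ is well defined.

Let $e=\beta_L-u\in\ker X$. By (7), $\langle\nabla\psi(\beta_L)-w,e\rangle=0$, that is,
$$
\langle u,e\rangle+\|e\|^2=\big(1+2\langle u,e\rangle+\|e\|^2\big)^{(1-\varepsilon)/2}\langle w,e\rangle.\tag{9}
$$
This equation involves only $\|e\|$, $\langle u,e\rangle$ and $\langle w,e\rangle$.

Take $e_1,h,y$ from Lemma A.2. If $h=0$, the risk is zero. Otherwise put $\rho=y/\|h\|_{D^{-1}}\in[2^{-1/2},1]$ and $e_\pm=e_1\pm\rho h$. The vectors $\Lambda e_\pm$ have the same norm as $e$, and the same inner products with $u$ and $w$. Thus (9) gives $e_\pm\in\mathcal K$. Finally,
$$
e=\frac{1+1/\rho}2\,e_++\frac{1-1/\rho}2\,e_- ,
$$
and the absolute values of the two coefficients sum to $1/\rho\le\sqrt2$. Hence $\|e\|_\Sigma^2\le2\mathcal B_L(\kappa)$.

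**Lower bound.** We may assume $\mathcal B_L(\kappa)>0$. Let $e_*$ be a maximizer over $\mathcal K$. If $q(e_*)\ge2$, let $e_0=e_*$. Otherwise $\|e_*\|\le3$, and we let $e_0=e_*/3$. With $p=1+\langle u,e_0\rangle$ and $q=q(e_0)$, in both cases
$$
e_0\in\mathcal K,\qquad\|e_0\|_\Sigma^2\ge\mathcal B_L(\kappa)/9,\qquad\text{and either }p\ge0\text{ or }q\ge2 .
$$

Apply Lemma A.3 to $e_0$ and work on its event. As $\eta\to0$ we have $\beta_L\to b(P)$. By (7), $b(P)=u+c_*(e_0+\xi)$, where $c_*$ is a critical point of
$$\phi(c)=\psi\big(u+c(e_0+\xi)\big)-c\langle w,e_0\rangle.$$
The line $u+\mathbb R(e_0+\xi)$ misses the origin, since $\xi\ne0$ is orthogonal to $u$ and $e_0$. So $\phi$ is smooth and strictly convex, even for $\varepsilon=0$. We show that $\phi'(1)\le0$, which implies $c_*\ge1$.

Let $q'=\|u+e_0+\xi\|$. The bound on $\|\xi\|$ gives $|p|\le q'\le q$. Put $\Phi(s)=s^{1+\varepsilon}-ps^{\varepsilon-1}$. Then $\phi'(1)=\Phi(q')-\langle w,e_0\rangle$, while $e_0\in\mathcal K$ says that $\Phi(q)\le\langle w,e_0\rangle$. It remains to check that $\Phi(q')\le\Phi(q)$. We have
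$$\Phi'(s)=s^{\varepsilon-2}\big((1+\varepsilon)s^2+(1-\varepsilon)p\big),$$
which is nonnegative on $[q',q]$ if $p\ge0$ or $q'\ge1$. In the remaining case $p<0$, $q'<1$ and $q\ge2$, so
$$\Phi(q')\le q'^{\,1+\varepsilon}+q'^{\,\varepsilon}\le2\le\Phi(q).$$

Thus $c_*\ge1$, and (6) gives $R(b(P))\ge\mathcal B_L(\kappa)/9$. By Fatou's lemma, the claim holds for $\mathcal D_\eta$ with $\eta$ sufficiently small. ∎

### B.3 Proof of Theorem 5.3: The explicit similarity measure

Since $\Lambda^\top\Lambda=D^{-1}$, the projection onto the range of $\Lambda$ is $\Pi=\Lambda D\Lambda^\top$. For $v\in\mathbb R^d$ it satisfies $\|\Pi v\|=\|v\|_D$ and $\|(I-\Pi)v\|=\|v\|_{I-D}$.

Let $b=b(\Pi)$. Then $\|b\|=r(D)=r$ and
$$\hat b-u=\Pi(r^{-\varepsilon}w-u)+(1/r-1)(I-\Pi)u,$$
so $\|\hat b-u\|=\omega$. In particular $\omega\le2$. Write $M=\omega^2+\chi$ and, for $z\ne0$,
$$\Psi(z)=\langle\nabla\psi(z)-\nabla\psi(b),\ z-u\rangle.$$
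The following lemma shows that the set $\{\Psi\le0\}$ has width of order $\sqrt M$, uniformly in $\varepsilon\in[0,1]$.

**Lemma B.1.** *(i) If $\Psi(z)\le0$, then $\operatorname{dist}(z,\operatorname{span}(u,b))^2\le6M$.*

*(ii) Let $\ell^2=2^{-25}M$. For each unit vector $h$, there are a point $z_0$ on the segment $[u,b]$ and a choice of sign such that $\Psi(z_0)\le0$ and $\Psi(z_0\pm\ell h)\le0$.*

*Proof.* For $z\ne0$ write $q=\|z\|$, $\alpha=\|\hat z-u\|$ and $\nu=\|\hat z-\hat b\|$. Expanding the inner product gives
$$
2\Psi(z)=2(q^\varepsilon-r^\varepsilon)(q-1)+q^\varepsilon\alpha^2+r^\varepsilon q\nu^2-r^\varepsilon\omega^2.\tag{10}
$$
The triangle inequality gives $\omega^2-2\omega\nu\le\alpha^2\le(\omega+\nu)^2$.

*(i)* The distance is at most $q\min\{\alpha,\nu\}$. We apply (10) in four cases.

- If $q\le\min\{1,r\}$, then $q^2\nu^2\le q\nu^2\le\omega^2$.
- If $r<q\le1$, then $q^2\alpha^2\le q^\varepsilon\alpha^2\le\omega^2+2(1-r^\varepsilon)(1-r)\le2M$.
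- If $q\ge\max\{1,r\}$, then $q\nu^2\le\omega^2-\alpha^2\le2\omega\nu$, so $q\nu\le2\omega$.
- If $1<q<r$, let $\mu=(q/r)^\varepsilon$. Then
$$q\nu^2\le(1-\mu)\omega^2+2\omega\nu+2(1-\mu)(q-1).$$
Multiply by $q$, put $Y=q\nu$, and use $q(1-\mu)\le\varepsilon q\log(r/q)\le\varepsilon(r-q)$. This yields
$$
Y^2\le\varepsilon(r-1)\omega^2+2\omega Y+2\varepsilon(r-q)(q-1)\le(\omega^2+\chi)+\Big(2\omega^2+\frac{Y^2}2\Big)+\frac\chi2,
$$
where the first term was bounded using $\omega\le2$. Hence $Y^2\le6\omega^2+3\chi$.

*(ii)* Let $\zeta\in\{0,\ell\}$. We distinguish two cases.

*Case 1: $r\ge16$ and $\omega\le\sqrt\varepsilon\,r/32$.* Here $M\le2\varepsilon r^2$, so $\zeta\le\sqrt\varepsilon\,r/32$. Take $z_0=(u+b)/2$ and $z=z_0+\zeta h$. Then $7r/16\le q\le9r/16$. It follows that $q-1\ge3r/8$ and $q+1\le r$, and concavity gives $1-(q/r)^\varepsilon\ge7\varepsilon/16$.

We have $\|z-\frac{r+1}2\hat b\|\le\omega/2+\zeta$. The general inequality $\|\hat z-\hat a\|\le2\|z-a\|/\|a\|$ then gives $\nu\le(2\omega+4\zeta)/r\le3\sqrt\varepsilon/16$. By (10),
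$$
\frac{2\Psi(z)}{r^\varepsilon}\le-\frac{21}{64}\varepsilon r+2\omega\nu+(q+1)\nu^2\le\Big(-\frac{21}{64}+\frac3{256}+\frac9{256}\Big)\varepsilon r\le0 .
$$

*Case 2: $r<16$ or $\omega>\sqrt\varepsilon\,r/32$.* Define
$$
J=\langle\nabla\psi(b)-u,\ b-u\rangle=(r^\varepsilon-1)(r-1)+\tfrac12(r+r^\varepsilon)\omega^2 .
$$
The mean value theorem gives
$$(r^\varepsilon-1)(r-1)\ge\varepsilon(r-1)^2/\max\{1,r\}.\tag{11}$$
We first check that
$$M\le4100\qquad\text{and}\qquad J/(1+r)\ge M/4100.\tag{12}$$

- If $r\le1$, then $M\le5$ and $J\ge\chi+r^\varepsilon\omega^2/2$. Either $r^\varepsilon\ge1/2$, or $r\le r^\varepsilon<1/2$ and $\chi\ge1/4$. In both cases $J\ge M/20$.
- If $1<r<16$, then $M\le229$. By (11), $J/(1+r)\ge\omega^2/4+\chi/272$.
- If $r\ge16$, then $\chi\le\varepsilon r^2\le1024\omega^2$. So $M\le1025\omega^2$, while $J/(1+r)\ge\omega^2/4$.

Next consider the positive semidefinite form $Q(e)=(1+\varepsilon)\|e\|^2-\langle e,u\rangle^2$. Let $\|e\|\le1/2$ and $z=u+se$ with $s\in[0,1]$. Then $\|z\|\ge1/2$ and
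$$\|z\|^2\|e\|^2-\langle e,z\rangle^2=\|e\|^2-\langle e,u\rangle^2.$$
The formula for the Hessian therefore gives $e^\top\nabla^2\psi(z)e\le8Q(e)$. Integrating over $s$, and using $\nabla\psi(u)=u$, we get
$$
\Psi(u+e)\le8Q(e)-\langle\nabla\psi(b)-u,\ e\rangle.\tag{13}
$$
Also $Q(h)\le2$, and by (11),
$$Q(b-u)\le\varepsilon(r-1)^2+r(1+r)\omega^2\le2(1+r)J.$$

Let $c=1/(64(1+r))$ and $z_0=u+c(b-u)$. Replace $h$ by $-h$ if necessary, so that $\langle\nabla\psi(b)-u,h\rangle\ge0$. By (12), the vector $e=c(b-u)+\zeta h$ has norm at most $1/32$. Then (13) and (12) give
$$
\Psi(u+e)\le16c^2Q(b-u)+32\zeta^2-cJ\le32\zeta^2-\frac{J}{128(1+r)}\le0 .
$$
This proves the lemma. ∎

We can now prove the theorem. By (7), for every $e\in\mathbb R^d$,
$$\langle\nabla\psi(b),\Lambda e\rangle=\langle w,e\rangle.\tag{14}$$

For the upper bound, work on $\mathcal E$ and apply Lemma A.2 to $e=\beta_L-u$. Define
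$$z=u+\Lambda e_1+(0,0,y).$$
The vector $z-u$ has norm $\|e\|$ and inner product $\langle u,e\rangle$ with $u$. In particular $\|z\|=\|\beta_L\|>0$. The last coordinates of $u$ and $b$ vanish, so (14) gives $\langle\nabla\psi(b),z-u\rangle=\langle w,e_1\rangle=\langle w,e\rangle$. Hence (9) says exactly that $\Psi(z)=0$. Lemmas A.2 and B.1(i) yield
$$
R(\beta_L)\le\kappa y^2\le\kappa\operatorname{dist}(z,\operatorname{span}(u,b))^2\le6\kappa M .
$$

For the converse, apply Lemma B.1(ii) with $h=\Lambda v_1/\|\Lambda v_1\|$. Since $b-u$ lies in the range of $\Lambda$, the two resulting points have the form $u+\Lambda e$ and $u+\Lambda e'$. By (8) and (14), both $e$ and $e'$ belong to $\mathcal K$. Therefore
$$
4\mathcal B_L(\kappa)\ge\|e-e'\|_\Sigma^2=\ell^2\frac{\kappa\lambda_1}{\kappa+\lambda_1}\ge2^{-26}\min\{\kappa,\lambda_1\}M .
$$
This proves the claim with $c_0=2^{-28}$. ∎

### B.4 Proof of Corollary 5.4: The effect of depth

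(i) For $\varepsilon=0$ we have $\chi=0$ and $w=\hat\theta_S$, and (4) gives $r=\tau/\|w\|_{I-D}$. This proves the formula. The inequality follows from $\big|\|u\|_{I-D}-\|w\|_{I-D}\big|\le\|u-w\|_{I-D}$.

(ii) Let $\sigma^2=1-\tau^2$ and $H=\tau^2+\varepsilon\sigma^2\asymp\tau^2+\varepsilon$. Equation (4) reads
$$\sigma^2\big((\alpha/r)^{2\varepsilon}-1\big)=\tau^2(1-r^{-2}).$$
Thus $r$ lies between $1$ and $\alpha$, and $\varepsilon\sigma^2|\alpha-r|\asymp\tau^2|r-1|$. Since $|\alpha-r|+|r-1|=|\alpha-1|$, it follows that
$$|r-1|\asymp|\alpha-1|\,\varepsilon\sigma^2/H,\qquad|\alpha-r|\asymp|\alpha-1|\,\tau^2/H.$$
Therefore
$$
M_L(\kappa)\asymp\varepsilon^2\sigma^2(\alpha-r)^2+H(r-1)^2\asymp(\alpha-1)^2\sigma^2\varepsilon^2\,\frac{\tau^4+H\sigma^2}{H^2}.
$$
Now $\tau^4+H\sigma^2=\tau^2+\varepsilon\sigma^4\asymp H$ and $(\alpha-1)^2\sigma^2=\|\Delta\|_D^2$, which gives the claim.

(iii) For the teachers in the statement, $B(\kappa)=\kappa^2/(1+\kappa)$. Also $u=(v_1+v_2)/\sqrt2$, $w=2^{-\varepsilon/2}v_2$, $\tau^2\ge1/4$ and $D_{22}\ge1/2$.

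Let $L\ge2$. If $r\ge6/5$, then $\omega^2\ge1/144$. Otherwise $(\sqrt2\,r)^{-\varepsilon}\ge(6\sqrt2/5)^{-1/2}>0.76$, and the second coordinate gives $\omega^2\ge\frac12(0.76-2^{-1/2})^2$. So $M_L(\kappa)$ is bounded below by an absolute constant.

For the upper bound, $\omega\le2$ always, and $\chi\le1$ if $r\le1$ or $\varepsilon=0$. In the remaining case, (4) gives $r^{-2}\ge1-2^{-\varepsilon}\ge\varepsilon/2$, so $\chi\le\varepsilon r^2\le2$. ∎
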